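# Critical width ratios for the approximation of affine sparsity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** An affine sparsity constraint (ASC) is a linear inequality in the indicators of the nonzero components of a vector. Dong, Ahn and Pang approximate a system of such constraints by using one continuous surrogate of the indicator for the positive coefficients and another for the negative ones. They prove set convergence under an integrality assumption. We ask how unequal the widths of the two surrogates must be for this assumption to become unnecessary. Every system has a finite critical ratio of widths: above it the approximations converge to the closure of the solution set, and below it they converge to a larger set. We estimate this ratio when the columns of mixed sign form upper and lower cardinality constraints, with each variable in at most $r$ of the former and $s$ of the latter. For the capped $\ell_1$ surrogate, the worst ratio over all dimensions, group sizes and integral right-hand sides equals $r$ when $s=1$. It has order $r(1+\ln s)$ in general and is $(1+o(1))\,r\ln s$ as $r,s\to\infty$. The main step is an asymptotically sharp rounding theorem for mixed packing and covering constraints in which no constraint is violated.

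**Keywords** Affine sparsity constraints · Set convergence · Packing and covering · Randomized rounding

**Mathematics Subject Classification** 90C26 · 90C10 · 05D40

## 1 Introduction

Variable selection in a statistical model is often subject to logical rules. An interaction may require one of its main effects, a predictor may require a group that contains it, and several budgets may restrict the same variables. Dong, Ahn and Pang [7] express such rules as affine sparsity constraints. Since these constraints are discontinuous, they replace the $\ell_0$-function by continuous surrogates that rise from 0 to 1 over a short interval. We call the length of this interval the *width* of the surrogate.

Their convergence theorem [7, Theorem 1] shows that the resulting sets approach the closure of the ASC solution set, provided that the linear relaxation has a rounding property called Assumption A. The property is automatic when no column of the constraint matrix has entries of both signs, but otherwise it is restrictive. For example, take the weak hierarchy rule with a budget of two main effects. Surrogates of equal width admit, in the limit, all six interactions among four predictors, although these interactions require three main effects.

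Later work on such constraints has taken other routes. Dong [6] studies their representation by integer variables and complementarity conditions. For combinations of Heaviside functions with mixed signs, the papers [5,17] approximate each step function from the side dictated by the sign of its coefficient. The surrogates of [7] cannot be used in this way, because no continuous function that vanishes at the origin majorizes the $\ell_0$-function.

The scheme of [7] does allow different surrogates for the positive and the negative coefficients, but its convergence theorem draws no benefit from the difference. This suggests the question of the present paper: *how much wider must the second surrogate be for Assumption A to become unnecessary?* There is a reason to keep the ratio small. The larger width governs the accuracy of the approximation, while the smaller one governs the steepness of the constraints.

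An elementary argument shows that a ratio proportional to the number of variables in a constraint suffices. For cardinality constraints we show that only their overlap matters. Suppose that each variable of mixed sign occurs in at most $r$ upper and $s$ lower cardinality constraints, and let $\Lambda(r,s)$ be the worst critical ratio for the capped $\ell_1$ surrogate. We prove that

$$\Lambda(r,1)=r,\qquad r\max\{1,\tfrac12\log_2 s\}\le\Lambda(r,s)\le r\,[\,\ln s+2\ln(1+\ln s)+14\,],$$

and that $\Lambda(r,s)\sim r\ln s$ as $r$ and $s$ tend to infinity at arbitrary relative rates.

The underlying problem is to round a fractional point that obeys the upper constraints and satisfies the lower ones with a multiplicative surplus. With a single upper constraint this is set covering, where the factor $\ln s$ is classical [13]; see [3,4] for general covering programs. With a single lower constraint it is hypergraph matching, where the factor is about $r$ [9]. The roundings in [11,12] treat many constraints of both kinds but allow the upper bounds to be exceeded. The closest result is the hypergraph Hall theorem of Aharoni, Berger and Meshulam [1]. It gives the factor $r$ for disjoint lower constraints with unit right-hand sides, and Wdowinski [16] showed that this factor is sharp. Our result for $s=1$ is a short deduction from [1]. The sharp bound for overlapping constraints of both kinds is, to our knowledge, new.

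Section 2 identifies the limit for every ratio and introduces the systems to be studied. Section 3 reduces convergence to rounding. Sections 4 and 5 treat disjoint and overlapping lower constraints, respectively. Section 6 gives the matching lower bounds.

**Notation** We put $|t|_0\triangleq1$ for $t\ne0$, $|0|_0\triangleq0$, and $\|\beta\|_0\triangleq(|\beta_j|_0)_{j=1}^n$. A matrix is split as $A=A^+-A^-$ into its entrywise positive and negative parts, and $\|A^-\|_\infty$ is the largest row sum of $A^-$. The indicator vector of $T$ is $\mathbf 1_T$, and $x(T)\triangleq\sum_{j\in T}x_j$. Scalar functions act on vectors componentwise. The Euclidean Pompeiu–Hausdorff distance is written $\operatorname{dist}_{\rm PH}$.

## 2 Surrogates of unequal widths: preliminary discussion

Consider the ASC system $A\|\beta\|_0\le b$, with $A\in\mathbb R^{m\times n}$, and assume throughout that it has a solution. Let $\mathscr Z(A,b)\triangleq\{z\in\{0,1\}^n\mid Az\le b\}$. By [7, Proposition 4], the closure of the solution set is

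$$C_0=\{\beta\mid\|\beta\|_0\le z\text{ for some }z\in\mathscr Z(A,b)\}.$$

Assumption A of [7] requires that, whenever $y\in[0,1]^n$ and $Ay\le b$, some $z\in\mathscr Z(A,b)$ equals 1 wherever $y$ does.

A *profile* is a concave nondecreasing function $\rho:[0,\infty)\to[0,1]$ with $\rho(0)=0$, $\rho(1)=1$ and finite right derivative $\kappa$ at 0. The capped $\ell_1$ profile $\min(t,1)$ has $\kappa=1$. The SCAD and MCP profiles, normalized as in [7], have $\kappa\le2$. For a width $\delta>0$ and a ratio $\lambda\ge1$, the approximating set is

$$C_\lambda(\delta)\triangleq\Big\{\beta\ \Big|\ A^+\rho\Big(\frac{|\beta|}{\delta}\Big)\le b+A^-\rho\Big(\frac{|\beta|}{\lambda\delta}\Big)\Big\}.$$

Call $u\in[0,\lambda]^n$ a *witness* for an index set $S$ if $u_j=\lambda$ for all $j\in S$ and

$$A^+\rho(u)\le b+A^-\rho(u/\lambda).$$

Let $C_\lambda(0)$ consist of the vectors whose support has a witness. It is a finite union of coordinate subspaces.

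**Proposition 1** *For every $\lambda\ge1$ and $\delta>0$,*

$$\operatorname{dist}_{\rm PH}(C_\lambda(\delta),C_\lambda(0))\le\sqrt n\,\lambda\delta .$$

*The sets $C_\lambda(0)$ contain $C_0$ and are nonincreasing in $\lambda$.*

*Proof* If $z\in\mathscr Z(A,b)$, then $\lambda z$ is a witness for each subset of its support. Hence $C_0\subseteq C_\lambda(0)$.

If $\beta\in C_\lambda(\delta)$, then $\min(|\beta|/\delta,\lambda)$ is a witness for $\{j\mid|\beta_j|\ge\lambda\delta\}$. Setting the other components to zero gives a point of $C_\lambda(0)$.

Conversely, let $u$ be a witness for the support of $\beta$. Replace each component with $|\beta_j|<\lambda\delta$ by $\pm\delta u_j$, keeping its sign if it is nonzero. The new vector $\beta'$ satisfies $\min(|\beta'|/\delta,\lambda)=u$, so it lies in $C_\lambda(\delta)$.

Both operations move each component by at most $\lambda\delta$, which proves the bound. The sets $C_\lambda(\delta)$ are nonincreasing in $\lambda$, and therefore so are their limits. □

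We define the *critical ratio*

$$\lambda_\rho^*(A,b)\triangleq\inf\{\lambda\ge1\mid C_\lambda(0)=C_0\},$$

and omit the subscript for the capped $\ell_1$ profile. Above the critical ratio, limits of global minimizers of a continuous objective over $C_\lambda(\delta)$ minimize it over $C_0$ [7, Proposition 8]. Below it, take $\bar\beta\in C_\lambda(0)\setminus C_0$. The minimizers of $\|\beta-\bar\beta\|_2^2$ then converge to the infeasible point $\bar\beta$.

The next result shows that the capped $\ell_1$ profile is the best one, and that SCAD and MCP lose at most a factor of two.

**Proposition 2** *For every profile, $\lambda^*(A,b)\le\lambda^*_\rho(A,b)\le\kappa\,\lambda^*(A,b)$.*

*Proof* We have $\min(t,1)\le\rho(t)\le\min(\kappa t,1)$. Thus the set defined by $\rho$ at ratio $\kappa\lambda$ lies in the capped $\ell_1$ set at ratio $\lambda$. This gives the second inequality.

For the first, let $u$ be a capped $\ell_1$ witness at ratio $\lambda$. Put $u'_j=u_j$ if $u_j\ge1$. Otherwise choose $u_j'\in[0,1]$ with $\rho(u'_j)=u_j$. Then $\rho(u')=\min(u,1)$, and concavity gives $\rho(u'/\lambda)\ge u/\lambda$. So $u'$ is a witness for the same set under $\rho$. □

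From now on we use the capped $\ell_1$ profile.

### 2.1 Source problems

Call a column of $A$ *mixed* if it has both a positive and a negative entry. Let $r,s$ be positive integers. We say that $(A,b)$ has *type $(r,s)$* if $A$ and $b$ are integral and the submatrix of mixed columns satisfies three conditions:

- its entries belong to $\{0,1,-1\}$;
- none of its rows contains both $1$ and $-1$;
- each of its columns has at most $r$ entries $1$ and at most $s$ entries $-1$.

The remaining columns are unrestricted. Define

$$\Lambda(r,s)\triangleq\sup\{\lambda^*(A,b)\mid(A,b)\text{ has type }(r,s)\},$$

where $m$ and $n$ are arbitrary. Every system of upper and lower cardinality constraints has some type $(r,s)$. So do the following budgeted versions of the models in [7, Sect. 2.1].

**Hierarchical variable selection** With $d$ predictors and at most $K$ main effects, the weak hierarchy rule reads

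$$|\beta_{ij}|_0\le|\beta_i|_0+|\beta_j|_0\quad(1\le i<j\le d),\qquad\sum_{i=1}^d|\beta_i|_0\le K.\tag{1}$$

Only the columns of the main effects are mixed, and the type is $(1,d-1)$.

**Group variable selection** Suppose that a predictor may be used only if a group $\mathscr G_j$ containing it is selected, and that the groups are subject to several integral budgets:

$$|\beta_k|_0\le\sum_{j:\,k\in\mathscr G_j}|\zeta_j|_0\quad\text{for all }k,\qquad\sum_{j\in U_i}|\zeta_j|_0\le u_i\quad\text{for all }i.\tag{2}$$

The type is $(r,s)$ if each group is charged to at most $r$ budgets and has at most $s$ members.

## 3 Convergence and rounding

The following condition reduces to Assumption A when $\lambda=1$ and becomes weaker as $\lambda$ grows.

**Assumption A$_\lambda$** Whenever $T\subseteq\{1,\dots,n\}$ and $x\in[0,1)^n$ satisfy $x_T=0$ and

$$A\mathbf 1_T+\big(A^+-\lambda^{-1}A^-\big)x\le b,\tag{3}$$

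there is $z\in\mathscr Z(A,b)$ with $z\ge\mathbf 1_T$.

**Proposition 3** *The equality $C_\lambda(0)=C_0$ holds if and only if Assumption A$_\lambda$ holds. The critical ratio is always finite. For integral $(A,b)$ it is at most $\max(1,\|A^-\|_\infty)$.*

*Proof* If $(T,x)$ satisfies (3), then $\lambda\mathbf 1_T+x$ is a witness for $T$. This proves necessity.

Conversely, let $u$ be a witness for $S$. Put $T=\{j\mid u_j\ge1\}\supseteq S$, and let $x$ equal $u$ off $T$ and zero on $T$. Then $\min(u,1)=\mathbf 1_T+x$ and $u/\lambda\le\mathbf 1_T+x/\lambda$, so (3) holds. This proves sufficiency.

Choose $\eta>0$ so that every positive component of $Az-b$, for binary $z$, is at least $\eta$. For integral data take $\eta=1$. If $\lambda\ge\max(1,\|A^-\|_\infty/\eta)$, then (3) and $x<\mathbf 1$ give

$$A\mathbf 1_T-b\le A^-x/\lambda<\eta\mathbf 1.$$

Hence $\mathbf 1_T\in\mathscr Z(A,b)$. □

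*Example 1* For $2\le K\le d-2$, the critical ratio of (1) is exactly $2K/(K+2)$.

Let $T$ consist of all interactions among $K+2$ predictors, and give each of their main effects the weight $x_i=K/(K+2)$. Then (3) holds for $\lambda\le2K/(K+2)$. These interactions require $K+1$ main effects, so Assumption A$_\lambda$ fails.

Now let $\lambda>2K/(K+2)$ and let $(T,x)$ satisfy (3). Write $K'$ for $K$ minus the number of main effects in $T$. The interactions in $T$ with neither main effect in $T$ form a graph. If it has no edge, then $\mathbf 1_T$ is feasible. Otherwise $x/\lambda$ gives a fractional vertex cover of weight at most $K'/\lambda$, and $K'>0$.

There is an optimal fractional cover with values in $\{0,\frac12,1\}$ [15]. Take its support and delete one vertex of value $\frac12$, if there is one. The result is a vertex cover of size at most $2K'/\lambda-1<K'+1$. Adding it to $T$ gives a feasible support. □

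The bound in Proposition 3 grows with the lengths of the rows. To remove this dependence we isolate a rounding problem.

An *$(r,s)$-instance with surplus $\lambda$* consists of a finite set $V$, weights $x\in(0,1]^V$, subsets $U_i,L_k\subseteq V$, and integers $u_i\ge0$, $l_k\ge1$. Each element lies in at most $r$ of the $U_i$ and at most $s$ of the $L_k$, and

$$x(U_i)\le u_i,\qquad x(L_k)\ge\lambda l_k\qquad\text{for all }i,k.$$

A *solution* is a set $Z\subseteq V$ with $|Z\cap U_i|\le u_i$ and $|Z\cap L_k|\ge l_k$ for all $i,k$.

**Lemma 1** *If every $(r,s)$-instance with surplus $\lambda$ has a solution, then every system of type $(r,s)$ satisfies Assumption A$_\lambda$.*

*Proof* Let $(T,x)$ satisfy (3). Add all nonpositive columns to $T$, and set $x_j=0$ on all columns that are not mixed. This preserves (3). Let $V$ be the support of the new $x$, and put $b'=b-A\mathbf 1_T\in\mathbb Z^m$.

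A row that is nonnegative on $V$ gives an inequality $x(U_i)\le b_i'$. Any other row gives $x(L_k)\ge-\lambda b'_k$. A row of the second kind with $b'_k\ge0$ is satisfied by every subset of $V$ and may be dropped. What remains is an $(r,s)$-instance with surplus $\lambda$. If $Z$ solves it, then $\mathbf 1_{T\cup Z}\in\mathscr Z(A,b)$. □

We next express the upper constraints as a matching condition. If an element $j$ lies in no $U_i$, add the set $\{j\}$ with bound 1. Give each $U_i$ its own $u_i$ *slots*. A *placement* of $j$ is a choice of one slot from each $U_i$ that contains $j$; placements of different elements are regarded as distinct. Divide $x_j$ equally among the placements of $j$, and write $x_e$ for the weight of a placement $e$.

Each slot of $U_i$ receives weight $x(U_i)/u_i$. Therefore

$$1\le|e|\le r\ \text{ for each placement }e,\qquad\sum_{e\ni a}x_e\le1\ \text{ for each slot }a.\tag{4}$$

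Let $\Gamma(e)$ be the set of placements that share a slot with $e$, including $e$ itself. By (4), $x(\Gamma(e))\le r$. A *matching* is a set of pairwise disjoint placements. The set of elements placed by a matching satisfies all the upper constraints.

## 4 The case of disjoint lower constraints

The *fractional width* $w^*(\mathscr F)$ of a finite family of nonempty sets is the minimum of $\sum_{F\in\mathscr F}g(F)$ over all $g\ge0$ such that

$$\sum_{F\in\mathscr F}g(F)\,|E\cap F|\ge1\qquad\text{for every }E\in\mathscr F.$$

We use the following theorem of Aharoni, Berger and Meshulam [1]: if finitely many families $\mathscr F_j$ satisfy $w^*(\bigcup_{j\in I}\mathscr F_j)>|I|-1$ for every nonempty index set $I$, then there are pairwise disjoint sets $F_j\in\mathscr F_j$, one for each $j$.

**Theorem 1** *Every $(r,1)$-instance with surplus $\lambda\ge r$ has a solution. Consequently, $C_\lambda(0)=C_0$ for every system of type $(r,1)$ and every $\lambda\ge r$.*

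*Proof* The sets $L_k$ are disjoint, and $|L_k|\ge x(L_k)\ge l_k$. For each $k$ create $|L_k|-l_k$ new points, called tokens. For $j\in L_k$, let $\mathscr F_j$ consist of the slot sets of the placements of $j$, together with the singletons of the tokens of $k$.

Fix a nonempty $I\subseteq\bigcup_kL_k$, and let $g$ be feasible in the definition of $w^*(\bigcup_{j\in I}\mathscr F_j)$. Each token that occurs has $g$-value at least 1. Multiply the constraint for each placement $e$ of an element of $I$ by $x_e$ and add. By (4), the total $g$-value of the slot sets is at least $x(I)/r$. With $I_k=I\cap L_k$, it follows that

$$w^*\Big(\bigcup_{j\in I}\mathscr F_j\Big)\ge\sum_{k:\,I_k\ne\emptyset}\Big(\frac{x(I_k)}r+|L_k|-l_k\Big)\ge|I|.$$

The last step uses $x(I_k)/r\ge l_k-|L_k\setminus I_k|$.

Hence the $\mathscr F_j$ have disjoint representatives. At most $|L_k|-l_k$ elements of $L_k$ receive tokens, so at least $l_k$ receive placements. The placed elements form a solution. The second assertion follows from Lemma 1 and Proposition 3. □

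## 5 The case of overlapping lower constraints

When $s>1$, a selected element may have to serve several lower constraints at once, so it no longer suffices to look for distinct representatives. We construct a random matching that is unlikely to miss any given set of large weight. We then show that all the required sets can be met simultaneously.

### 5.1 A random matching

Give each placement $e$ an independent exponential clock of rate $x_e$. Say that $e$ *wins by time $t$* if its clock rings by time $t$ and before every other clock in $\Gamma(e)$. The winners form a matching. This rule is used in [2] to bound the probability of selecting an individual edge. We need a bound on the probability of missing a whole set.

**Lemma 2** *For every set $W$ of placements and every $t\ge0$,*

$$\mathbb P(\text{no member of }W\text{ wins by time }t)\le\exp\Big(-\frac{1-\mathrm e^{-rt}}{r}\,x(W)\Big).$$

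*Proof* Denote the left side by $F_W(t)$. Write the right side as $G_W(t)=\exp(-\phi(t)x(W))$, and note that $\phi'=1-r\phi$ and $0\le r\phi\le1$. We use induction on $|W|$, the empty case being trivial.

Let $\partial W$ be the set of placements outside $W$ that meet a member of $W$, and put $c=x(W)+x(\partial W)$. Consider the first clock to ring in $W\cup\partial W$. If it belongs to $W$, that placement wins. If it belongs to $f\in\partial W$, only the members of $W\setminus\Gamma(f)$ can still win, and none of the clocks relevant to them has rung. The memoryless property gives

$$F_W(t)=\mathrm e^{-ct}+\int_0^t\mathrm e^{-c(t-\sigma)}\sum_{f\in\partial W}x_f\,F_{W\setminus\Gamma(f)}(\sigma)\,d\sigma.\tag{5}$$

For a slot $a$, let $w_a$ be the total weight of the members of $W$ that contain $a$. Then $x(W\cap\Gamma(f))\le\sum_{a\in f}w_a$. Pad this sum with zeros to $r$ terms and apply Jensen's inequality to obtain

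$$\mathrm e^{\phi\,x(W\cap\Gamma(f))}-1\le\frac1r\sum_{a\in f}\big(\mathrm e^{r\phi w_a}-1\big).$$

By (4), the placements outside $W$ that contain $a$ have total weight at most $1-w_a\le1-r\phi w_a$. Moreover, $(1-y)(\mathrm e^y-1)\le y$ on $[0,1]$. Therefore

$$\sum_{f\in\partial W}x_f\big(\mathrm e^{\phi\,x(W\cap\Gamma(f))}-1\big)\le\frac1r\sum_a(1-r\phi w_a)\big(\mathrm e^{r\phi w_a}-1\big)\le\phi\sum_aw_a\le r\phi\,x(W).$$

Multiplying by $G_W$ and using $\phi'=1-r\phi$, we get

$$\sum_{f\in\partial W}x_f\,G_{W\setminus\Gamma(f)}\le G_W'+c\,G_W.$$

Insert the induction hypothesis and then this inequality into (5). The integral is at most $G_W(t)-\mathrm e^{-ct}$, so $F_W(t)\le G_W(t)$. □

### 5.2 A local lemma for adaptive tests

Whether $W$ contains a winner may depend on arbitrarily many clocks, so the usual dependency count gives no bound in terms of $r$ and $s$. We avoid this difficulty by inspecting the neighbors of a placement only when its own clock has rung.

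Let $\xi_v$ be finitely many independent binary variables, with $p_v\triangleq\mathbb P(\xi_v=1)\in(0,1)$. Consider finitely many events, each prescribing the values of some of these variables. Two events *conflict* if they prescribe different values for the same variable. The lopsided local lemma ([8]; see [14, Sect. 6] for independent variables) states that all the events can be avoided if there are numbers $y_B\in(0,1)$ with

$$\mathbb P(B)\le y_B\prod_{B'\text{ conflicts with }B}(1-y_{B'})\qquad\text{for every }B.\tag{6}$$

Related uses of lopsidedness for independent transversals appear in [10].

A *test* reads variables one at a time, choosing the next according to the values already seen, and finally accepts or rejects. The *cost* of a run is the number of ones read plus the sum of $p_v$ over all variables read.

**Lemma 3** *Consider finitely many tests, each rejecting with probability less than $\frac12$, whose runs all cost at most $M$. Suppose that, for every $v$ and every $c\in\{0,1\}$,*

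$$\sum_{\text{tests}}\mathbb P(\text{the test reads }\xi_v\text{ and rejects}\mid\xi_v=c)\le\frac1{4M}.\tag{7}$$

*Then some assignment of the variables is accepted by all the tests.*

*Proof* Each rejecting run defines an event $B$ that prescribes the values read. Distinct runs of one test are disjoint events. By (7), the events prescribing $\xi_v=0$ have total probability at most $1/(4M)$, and those prescribing $\xi_v=1$ have total probability at most $p_v/(4M)$.

Sum the first bound over the ones of $B$ and the second over its zeros. The events that conflict with $B$ then have total probability at most $\frac14$. With $y_B=2\mathbb P(B)$, the product in (6) is at least $\frac12$, so (6) holds. □

### 5.3 The rounding theorem

**Theorem 2** *Let*

$$\lambda\ge r\,[\,\ln s+2\ln(1+\ln s)+14\,].$$

*Every $(r,s)$-instance with surplus $\lambda$ has a solution. Consequently, every system of type $(r,s)$ satisfies*

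$$\operatorname{dist}_{\rm PH}(C_\lambda(\delta),C_0)\le\sqrt n\,\lambda\delta\qquad\text{for all }\delta>0.$$

*Proof* Put $\mu\triangleq\ln s+2\ln(1+\ln s)+13$ and $\tau\triangleq\ln\mu$. Then $\mu\ge13$, $\tau>2.5$ and $\lambda\ge r\mu+1$.

*Step 1: the targets.* All weights are at most 1. We can therefore greedily extract from each $L_k$ a collection of $l_k$ disjoint subsets, each of weight in $[r\mu,r\mu+1)$. The placements of the elements of one such subset form a *target* $W$. Each placement belongs to at most $s$ targets. It suffices to find a matching that meets every target.

*Step 2: discrete clocks.* Let $N$ be a large integer. For each placement $e$ and each $t\in\{1,\dots,N\}$, take an independent binary variable $\xi_{e,t}$ with

$$p_{e,t}=\frac{x_e\tau}{rN}.$$

Call the sum of the $p_{e,t}$ over a set of variables its *mass*. The variables of $\Gamma(e)$ have mass at most $\tau$, and those of a target have mass at most $(\mu+1)\tau$.

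Say now that $e$ *wins* if, for some $t$, we have $\xi_{e,t}=1$ and $\xi_{f,t'}=0$ for all $f\in\Gamma(e)\setminus\{e\}$ and all $t'\le t$. The winners form a matching.

As $N\to\infty$, the first success times, multiplied by $\tau/(rN)$, converge in distribution to the exponential clocks observed up to time $\tau/r$. Ties have probability zero in the limit. We also have

$$(1-\mathrm e^{-\tau})(\mu-2)=\mu-3+2/\mu>\mu-3.$$

There are only finitely many sets of placements. By Lemma 2 we may therefore fix $N$ so large that all $p_{e,t}<1$ and

$$\mathbb P(W'\text{ contains no winner})\le\mathrm e^{3-\mu}\qquad\text{whenever }x(W')\ge r(\mu-2).\tag{8}$$

*Step 3: the tests.* The test for a target $W$ has two stages, each reading its variables in a fixed order.

1. Read the variables of all members of $W$. Stop and reject as soon as $\lceil3\mu\tau\rceil$ ones have been read.
2. Read the unread variables of $\Gamma(e)$ for each $e\in W$ at which the first stage found a one. Stop and reject as soon as $\lceil6\mu\tau^2\rceil$ ones have been read in this stage.

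If both stages are completed, the values read determine whether $W$ contains a winner. The test accepts exactly when it does.

The second stage has mass at most $3\mu\tau^2$. Hence every run costs at most

$$\lceil3\mu\tau\rceil+\lceil6\mu\tau^2\rceil+(\mu+1)\tau+3\mu\tau^2\le12\mu\tau^2\triangleq M.$$

*Step 4: the probability of rejection.* We claim that, conditionally on any values of at most two variables, a test rejects with probability at most

$$\pi\triangleq23\,\mathrm e^{-\mu}.$$

If $Y$ is a sum of independent binary variables of mass at most $\theta$, then $\mathbb E\,\mathrm e^Y\le\exp((\mathrm e-1)\theta)$. Fixing two variables raises $Y$ by at most 2. By Markov's inequality, the first stage stops early with probability at most

$$\exp\big(2+(\mathrm e-1)(\mu+1)\tau-3\mu\tau\big)\le\mathrm e^{-\mu}.$$

Given the outcome of the first stage, the variables of the second are determined and have not been read. So the second stage stops early with probability at most

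$$\exp\big(2+3(\mathrm e-1)\mu\tau^2-6\mu\tau^2\big)\le\mathrm e^{-\mu}.$$

It remains to bound the probability that $W$ has no winner. Obtain $W'$ from $W$ by removing $\Gamma(e)$ for each of the at most two placements $e$ that have a fixed variable. Then $x(W')\ge r(\mu-2)$. Whether $W'$ contains a winner does not depend on the fixed variables, so (8) gives the bound $\mathrm e^{3-\mu}$. The claim follows from $\mathrm e^3+2<23$. In particular, each test rejects with probability less than $\frac12$.

*Step 5: verification of (7).* Fix a variable $\xi_{f,t}$ and its value. At most $s$ targets contain $f$, and they contribute at most $s\pi$ to the sum in (7).

The test of any other target $W$ reads $\xi_{f,t}$ only if $\xi_{e,t'}=1$ for some $e\in W\cap\Gamma(f)$ and some $t'$. By a union bound and Step 4, it contributes at most

$$\pi\sum_{e\in W\cap\Gamma(f)}\ \sum_{t'}p_{e,t'}.$$

Each $e$ lies in at most $s$ targets, and $\Gamma(f)$ has mass at most $\tau$. The whole sum in (7) is thus at most $s(1+\tau)\pi$.

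The maximum of $y^2(1+y)\mathrm e^{-y}$ on $[0,\infty)$ is attained at $1+\sqrt3$ and is less than 2. Hence $\tau^2(1+\tau)\le2\mu$. Moreover, $\mu\le13(1+\ln s)$ and $s\,\mathrm e^{-\mu}=\mathrm e^{-13}(1+\ln s)^{-2}$. It follows that

$$4M\,s(1+\tau)\pi=1104\,\mu\tau^2(1+\tau)\,s\,\mathrm e^{-\mu}\le2208\cdot169\,\mathrm e^{-13}<1.$$

By Lemma 3, some assignment is accepted by all tests. Its winners form a matching that meets every target. The second assertion of the theorem follows from Lemma 1 and Propositions 1 and 3. □

## 6 Sharpness of the ratios

All the lower bounds are realized by group selection systems of the form (2). The constructions adapt two familiar devices: finite geometries as obstructions to matchings (cf. [9,16]) and random set systems as obstructions to covers.

A *$(P,q)$-net* is a finite set of points with $q\ge2$ labelled partitions, called *classes*. Each class consists of $P$ *lines* of $P$ points, and any two lines from different classes meet. We use three examples:

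- the rows and columns of a $P\times P$ grid, for $q=2$;
- the lines of $q$ different slopes in $\mathbb F_P^2$, for $P$ prime and $q\le P$;
- $q$ copies of a single point, for $P=1$.

Take $h$ disjoint copies of a net. A *clause* is a set of pairs $(g,c)$, where $g\in\{1,\dots,h\}$ is a copy and $c\in\{1,\dots,q\}$ is a class. An assignment of one class $c_g$ to each copy *satisfies* the clause if the clause contains some $(g,c_g)$.

**Lemma 4** *Suppose that a $(P,q)$-net exists with $P\le r$. Let a finite family of clauses have no satisfying assignment, and let each pair occur in at most $s$ clauses. Let $\omega_{g,c}>0$ satisfy $\sum_c\omega_{g,c}=1$ for each $g$. If every clause has total $\omega$-weight at least $\alpha$, then $\Lambda(r,s)\ge P\alpha$.*

*Proof* Introduce a variable $\zeta_j$ for each line and a variable $\beta_k$ for each clause. For each point, allow at most one nonzero $\zeta_j$ among the lines through it. For each clause $k$, impose $|\beta_k|_0\le\sum_{j\in L_k}|\zeta_j|_0$, where $L_k$ consists of the lines in the classes named by the clause. This system has the form (2), has type $(r,s)$, and is satisfied by zero.

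A feasible support uses lines from at most one class of each copy. Since the clauses cannot all be satisfied, no feasible support contains the set $T$ of all clause variables.

Give each line of class $c$ in copy $g$ the weight $x_j=\omega_{g,c}<1$. Every point then has load 1, and $x(L_k)\ge P\alpha$. Thus (3) holds, and Assumption A$_\lambda$ fails, whenever $1\le\lambda\le P\alpha$. If $P\alpha<1$, there is nothing to prove. □

**Theorem 3** *The following statements hold.*

(a) *$\Lambda(r,1)=r$ for every $r\ge1$.*

(b) *For all $r,s\ge1$,*

$$r\max\{1,\tfrac12\log_2s\}\le\Lambda(r,s)\le r\,[\,\ln s+2\ln(1+\ln s)+14\,].$$

(c) *$\Lambda(r,s)/(r\ln s)\to1$ as $\min(r,s)\to\infty$. Also, $\Lambda(1,s)/\ln s\to1$ as $s\to\infty$.*

*Proof* The upper bounds are Theorems 1 and 2.

(a) Use $h$ copies of the $r\times r$ grid. For $k=0,\dots,h$, let clause $k$ contain $(k,2)$ if $k\ge1$ and $(k+1,1)$ if $k<h$. Each pair occurs once. An assignment therefore satisfies at most $h$ of the $h+1$ clauses.

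With $\omega_{g,2}=g/(h+1)=1-\omega_{g,1}$, every clause has weight $h/(h+1)$. Lemma 4 gives $\Lambda(r,1)\ge rh/(h+1)$, and we let $h\to\infty$.

(b) We have $\Lambda(r,s)\ge\Lambda(r,1)=r$. Next use $h=1+\lfloor\log_2s\rfloor$ grids and all $2^h$ clauses that name exactly one class of each copy. Every assignment violates the clause naming the opposite classes, and each pair occurs in $2^{h-1}\le s$ clauses. Taking $\omega\equiv\frac12$ gives $\Lambda(r,s)\ge rh/2\ge\frac r2\log_2s$.

(c) Fix $q\ge2$ and $\varepsilon\in(0,1)$, and put $h=\lfloor(1-\varepsilon)(q-1)\ln s\rfloor$. Choose $s$ clauses independently, each naming an independent uniformly random class of every copy. A given assignment violates one such clause with probability

$$(1-1/q)^h\ge\mathrm e^{-h/(q-1)}\ge s^{\varepsilon-1}.$$

The expected number of satisfying assignments is therefore at most $q^h\exp(-s^\varepsilon)$. This is less than 1 once $s$ exceeds a threshold depending only on $q$ and $\varepsilon$.

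For such $s$ there is an unsatisfiable family of $s$ clauses. Lemma 4, with $\omega\equiv1/q$, yields

$$\Lambda(r,s)\ge\frac Pq\,\big\lfloor(1-\varepsilon)(q-1)\ln s\big\rfloor\tag{9}$$

whenever a $(P,q)$-net exists with $P\le r$.

For $r=1$, take $P=1$. For $r\to\infty$, take the largest prime $P\le r$. Eventually $P\ge q$, and $P/r\to1$ by the prime number theorem. In both cases the lower limit of $\Lambda(r,s)/(r\ln s)$ is at least $(1-\varepsilon)(1-1/q)$. Let $\varepsilon\downarrow0$ and $q\to\infty$. □

The last example shows that neither of the first two conditions in the definition of type $(r,s)$ can be dropped.

*Example 2* Start with the constraint $|\beta_0|_0\le\sum_{j=1}^h|\beta_j|_0$, and let $T=\{0\}$.

First add $2|\beta_j|_0\le1$ for $j=1,\dots,h$. These constraints force $\beta_0=0$. Yet $x_j=\frac12$ satisfies (3) for $\lambda\le h/2$.

Alternatively, add

$$|\beta_j|_0\le|\beta_j'|_0,\qquad|\beta_j|_0+|\beta'_j|_0\le1\qquad(j=1,\dots,h).$$

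All coefficients now lie in $\{0,1,-1\}$, and again $\beta_0=0$ is forced. The weights $x_j=1/(2\lambda)$ and $x_j'=\frac12$ satisfy (3) for $1\le\lambda\le\sqrt{h/2}$.

In both systems every column has at most three nonzero entries, but the critical ratio is unbounded as $h$ grows. □

*Remark 1* For fixed $r\ge2$, we have not determined the leading constant of $\Lambda(r,s)$ as $s\to\infty$. When $r$ is prime, (9) with $P=q=r$ and Theorem 2 place all limit points of $\Lambda(r,s)/\ln s$ in $[r-1,r]$. The additive constant in Theorem 2 has not been optimized. Finally, our results concern set convergence and hence global minimizers; they make no claim about the convergence of stationary solutions studied in [7, Sect. 6]. □

## References

1. Aharoni, R., Berger, E., Meshulam, R.: Eigenvalues and homology of flag complexes and vector representations of graphs. Geom. Funct. Anal. **15**, 555–566 (2005)
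2. Anegg, G., Angelidakis, H., Zenklusen, R.: Simpler and stronger approaches for non-uniform hypergraph matching and the Füredi, Kahn, and Seymour conjecture. In: Symposium on Simplicity in Algorithms. SIAM (2021)
3. Chekuri, C., Quanrud, K.: On approximating (sparse) covering integer programs. In: Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms (2019)
4. Chen, A., Harris, D.G., Srinivasan, A.: Partial resampling to approximate covering integer programs. Random Struct. Algorithms **58**, 68–93 (2021)
5. Cui, Y., Liu, J., Pang, J.S.: Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. Set-Valued Var. Anal. **30**, 1149–1211 (2022)
6. Dong, H.: On integer and MPCC representability of affine sparsity. Oper. Res. Lett. **47**, 208–212 (2019)
7. Dong, H., Ahn, M., Pang, J.S.: Structural properties of affine sparsity constraints. Math. Program. **176**, 95–135 (2019)
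8. Erdős, P., Spencer, J.: Lopsided Lovász local lemma and Latin transversals. Discrete Appl. Math. **30**, 151–154 (1991)
9. Füredi, Z.: Maximum degree and fractional matchings in uniform hypergraphs. Combinatorica **1**, 155–162 (1981)
10. Harris, D.G.: Lopsidependency in the Moser–Tardos framework: beyond the lopsided Lovász local lemma. ACM Trans. Algorithms **13**(1) (2016)
11. Harris, D.G., Srinivasan, A.: The Moser–Tardos framework with partial resampling. J. ACM **66**(5) (2019)
12. Kolliopoulos, S.G., Young, N.E.: Approximation algorithms for covering/packing integer programs. J. Comput. Syst. Sci. **71**, 495–505 (2005)
13. Lovász, L.: On the ratio of optimal integral and fractional covers. Discrete Math. **13**, 383–390 (1975)
14. Moser, R.A., Tardos, G.: A constructive proof of the general Lovász local lemma. J. ACM **57**(2) (2010)
15. Nemhauser, G.L., Trotter, L.E.: Properties of vertex packing and independence system polyhedra. Math. Program. **6**, 48–61 (1974)
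16. Wdowinski, R.: Bounded degree graphs and hypergraphs with no full rainbow matchings. arXiv preprint (2024)
17. Zheng, K., Liu, J., Wang, Y., Pang, J.S.: Solving constrained affine Heaviside composite optimization problems by a progressive IP approach. arXiv:2605.06020 (2026)
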